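# Estimating Mutual Information on Countable Alphabets: The Limits of the Three-Entropy Formula

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The mutual information $I$ of two discrete random variables is usually estimated by combining estimates of the three entropies in $I=H(V)+H(W)-H(V,W)$. We ask whether anything is lost in this reduction when the alphabet is countably infinite. For every distribution with $I<\infty$ we find the error of the plug-in estimate up to $o(1)$, which gives a necessary and sufficient condition for its consistency. The condition can fail, and no choice of entropy estimators repairs the failure: no function of the three unlabelled histograms is universally consistent. The reason is that the entries of an infinite probability table can be rearranged so that the marginals are preserved and $I$ is not. Under moment conditions we find the exact threshold for consistency and the optimal rate of such estimators, and we show that this rate is strictly slower than the minimax rate. For example, when the second information moments and the $\chi^2$-information are bounded, the two rates are $1/\log n$ and $(\log\log n)/\log^2 n$.

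**Key Words:** Mutual information; plug-in estimates; infinite entropy; rates of convergence; rearrangements.

## 1 Introduction

Let $(V,W)$ have an unknown distribution $P=\{p(v,w)\}$ on $\mathcal X^2$, where $\mathcal X$ is countably infinite, and let $p_V,p_W$ be its marginals. With natural logarithms throughout, write
$$A=-\log p_V(V),\quad B=-\log p_W(W),\quad C=-\log p(V,W),\quad \iota=A+B-C.$$
The mutual information is $I=\mathbf E\iota\in[0,\infty]$. It is well defined because $\mathbf Ee^{-\iota}\le1$. We wish to estimate it from i.i.d. observations $(V_j,W_j)$, $1\le j\le n$.

Antos and Kontoyiannis [1] obtain their positive results on this problem from results on entropy, through the identity
$$I=H(V)+H(W)-H(V,W).\tag{1}$$
They prove that the plug-in estimate $\widehat I_n$ is consistent when $H(V,W)<\infty$, and they point out that $I$ can be finite when $H(V,W)$ is not. Since $\widehat I_n$ satisfies the empirical version of (1) in either case, one may hope that the divergent parts of the three terms cancel. Our question is the following. *Can the estimation of mutual information always be reduced to three entropy estimation problems, and does the reduction cost anything?*

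**Three-profile estimators.** The *profile* of a sample is the multiset of its nonzero symbol counts. A *three-profile estimator* is any function, possibly randomized, of the profiles of the three samples $(V_j)$, $(W_j)$ and $((V_j,W_j))$. Every entropy estimator that ignores the names of the symbols and the order of the data is a function of the profile. The class therefore contains the result of inserting any such estimators into (1). It also allows truncations, normalizations, and bias corrections based on shuffling the $W_j$.

**Moment classes.** For $r>0$ and $2\le\gamma<\infty$, let $\mathcal P(r,\gamma,M)$ consist of the distributions with
$$\mathbf EA^r\le M,\qquad \mathbf EB^r\le M,\qquad \mathbf Ee^{(\gamma-1)\iota}\le M,$$
and let $\mathcal P(r,\gamma)$ be the union over $M$. The first two conditions bound the information moments $H^{(r)}$ of [1]. The third bounds the Rényi divergence of order $\gamma$ from independence. For $\gamma=2$ it is a bound on the $\chi^2$-information.

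On finite alphabets, combining optimal entropy estimators through (1) is optimal in the worst case; see [7] and the discussion in [5]. On countable alphabets, Wyner and Foster [12] and Cohen et al. [3] studied entropy estimation under information moments of order $r>1$. Their bound $O(\log^{1-r}n)$ passes to $\widehat I_n$ through (1). To our knowledge it is the best bound available for the classes above, and none is known for $r\le1$.

Estimators that bypass (1) have been designed for discrete-continuous mixtures, where the entropies are undefined [5], and for undersampled tables [6]. Zhang [13] deals with heavy tails by changing the functional. We know of no earlier result showing that the three profiles are insufficient for consistent estimation.

Section 2 determines when the plug-in estimate is consistent. Section 3 shows that the marginals and the multiset of joint probabilities do not determine $I$, or even whether $V$ and $W$ are independent. Section 4 contains the main results. A three-profile estimator can be consistent on $\mathcal P(r,\gamma)$ if and only if $r\ge\gamma/(2\gamma-2)$. Above this threshold the plug-in estimate has the best rate in the class, and deleting its rare rows and columns gives a strictly faster rate, which is minimax. The lower bounds are proved in Section 5, and three lemmas are proved in the Appendix.

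We write $L=\log n$ and $x\wedge y=\min(x,y)$. The notation $x\lesssim y$ means $x=O(y)$ with a constant that depends only on fixed parameters such as $r,\gamma,M$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

## 2 Consistency of the Plug-In Estimate

Let $p_n$ be the empirical distribution of the pairs, with marginals $p_{V,n}$ and $p_{W,n}$, so that $\widehat I_n=I(p_n)$. Define
$$J(L)=\int_0^L\mathbf P\{A>t,\ B>L-t\}\,dt.$$

**Theorem 1** *If $I<\infty$, then*
$$\widehat I_n-I-J(\log n)\to0\quad\text{a.s. and in }L^2.$$
*If $I=\infty$, then $\widehat I_n\to\infty$ a.s. and $\mathbf E\widehat I_n\to\infty$.*

The proof uses two facts about the plug-in entropy estimate $\widehat H_n$, both valid when the entropy is infinite. First, changing one observation changes $\widehat H_n$ by at most $2L/n$ [1, Section 2], and so changes $\widehat I_n$ by at most $6L/n$. The bounded difference inequalities [1, Propositions 1 and 2] then give, for every $P$,
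$$\mathbf P\{|\widehat I_n-\mathbf E\widehat I_n|>\epsilon\}\le2e^{-n\epsilon^2/(18L^2)},\qquad \mathbf{Var}(\widehat I_n)\le 9L^2/n.\tag{2}$$
Second, $\widehat H_n$ sees the information of a symbol only up to level $L$.

**Lemma 1** *The plug-in estimate of $H(V)$ satisfies*
$$0\le \mathbf E(A\wedge L)-\mathbf E\widehat H_n\le \mathbf Ee^{-|A-L|}.$$

PROOF. We have $\mathbf E\widehat H_n=\mathbf E\{-\log p_{V,n}(V_1)\}$. Condition on $V_1=v$, and put $p=p_V(v)=e^{-a}$. Then $np_{V,n}(v)=1+Y$, where $Y$ is Binomial$(n-1,p)$. Since $\mathbf E\{n/(1+Y)\}\le n\wedge(1/p)$, Jensen's inequality gives $\mathbf E\log\{n/(1+Y)\}\le a\wedge L$. In the other direction, as in the proof of [1, Theorem 7], it gives the lower bound
$$-\log(p+1/n)=a\wedge L-\log(1+e^{-|a-L|}).\qquad\square$$

PROOF OF THEOREM 1. Computing the length of $\{t\in[0,L]:L-B<t<A\}$ shows that
$$J(L)=\mathbf E(A\wedge L+B\wedge L-L)^+=\mathbf E\{A\wedge L+B\wedge L-(A+B)\wedge L\}.\tag{3}$$
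Apply Lemma 1 to $V$, $W$ and $(V,W)$. By dominated convergence,
$$\mathbf E\widehat I_n=J(L)+\mathbf E\{(A+B)\wedge L-C\wedge L\}+o(1).$$
The last integrand lies between $0$ and $\iota$, and it tends to $\iota$. Its mean therefore tends to $I$, by dominated convergence if $I<\infty$ and by Fatou's lemma otherwise. Now use (2) and the Borel–Cantelli lemma. $\square$

We will need a quantitative form of this argument. Put
$$\Omega_L=\{\max(A,B,-\iota)>L/9\},\qquad \varphi(L)=\mathbf E\{(1+|\iota|)1_{\Omega_L}\}.$$
Outside $\Omega_L$, both $A+B$ and $C$ are at most $L/3$. Hence, for $I<\infty$,
$$|\mathbf E\widehat I_n-I-J(L)|\le3\varphi(L)+3n^{-2/3}.\tag{4}$$

**Corollary 1** *Let $I<\infty$. Consistency of $\widehat I_n$ in probability, almost surely, and in $L^2$ are all equivalent to $J(L)\to0$. A sufficient condition is $\mathbf E(A\wedge B)<\infty$.*

PROOF. By (3), $J$ is Lipschitz, so restricting $L$ to the values $\log n$ makes no difference. Also by (3),
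$$J(L)\le\mathbf E\{(A\wedge B\wedge L)1_{\{A+B>L\}}\},\tag{5}$$
and dominated convergence applies. $\square$

**Examples:**

**Independent variables.** Since $A\wedge B\le\sqrt{AB}$, the plug-in estimate is consistent for independent $V,W$ whenever $\mathbf E\sqrt A$ and $\mathbf E\sqrt B$ are finite. Now let both have distribution $p(i)\sim c/(i\log^qi)$, as in [1, Corollary 5], but with $1<q<2$. Then $\mathbf P\{A>t\}\sim ct^{1-q}/(q-1)$, and by dominated convergence
$$J(L)\sim\frac{c^2L^{3-2q}}{(q-1)^2}\int_0^1[x(1-x)]^{1-q}dx.$$
Thus, although $I=0$, almost surely
$$\widehat I_n\to\begin{cases}0&q>3/2,\\ 4\pi c^2&q=3/2,\\ \infty&q<3/2.\end{cases}$$

**Prescribed marginals.** The plug-in estimate is consistent for *every* distribution with marginals $p_V,p_W$ and finite $I$ if and only if
$$\int_0^L\mathbf P\{A>t\}\wedge\mathbf P\{B>L-t\}\,dt\to0.$$
Sufficiency is clear. For necessity, choose $k\ge0$ with probability $2^{-k-1}$, and then draw $U,U'$ independently and uniformly from $(2^{-k-1},2^{-k}]$. Each is uniform on $(0,1]$, and $\mathbf P\{U\le x,U'\le y\}\ge(x\wedge y)/2$. Generate $V$ from $U$ and $W$ from $U'$ by assigning intervals to the symbols from right to left, in order of decreasing probability. Then $I\le H(k)=\log4$, and $J(L)$ is at least half the displayed integral.

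## 3 Rearranged Tables

Call two joint distributions *rearrangements* of each other if they have the same marginals and the same multiset of nonzero entries. By (1), rearrangements with finite entropy have the same mutual information. For arbitrary rearrangements each of the three profiles, taken separately, has the same law, so $\mathbf E\widehat I_n$ is the same for every $n$.

**Theorem 2** *(a) There are rearrangements $S_1,S_2$ with $I(S_1)=\log4$ and $I(S_2)=\log8$.*

*(b) If $\mathbf E\sqrt A$ and $\mathbf E\sqrt B$ are finite, then $p_V\otimes p_W$ has no rearrangement other than itself.*

*(c) There is a distribution $p$, with finite information moments of all orders $r<1/2$, such that $p\otimes p$ has a rearrangement with $I>0$ and $|\iota|\le\log2$.*

Simons [11] observed that the mean of a sum of three nonintegrable random variables need not be determined by their separate laws. Part (a) realizes this phenomenon with $A$, $B$ and $-C$. The doubling scheme behind it appears, for real random variables, in [10, Example 2.6].

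For a finite set $S$ let $U(S)$ be the uniform distribution on $S$. If $S$ is a set of cells, let $[S]=U(S)+U(S^T)$, where $S^T$ is its transpose. Let $G_0,G_1,\dots$ be disjoint sets of symbols, and put
$$N_k=|G_k|=2\cdot2^{2^k},\qquad m_k=2^{-k-1}.$$
Note that $N_0=4$ and $N_k^2=2N_{k+1}$. When 4 divides $|G|$, let $\Gamma(G)\subset G\times G_0$ be the graph of a map from $G$ to $G_0$ with fibres of equal size.

PROOF OF THEOREM 2. (a) Take
$$S_1=\sum_{k\ge0}m_kU(G_k\times G_k),\qquad S_2=\sum_{k\ge1}m_k[\Gamma(G_k)].$$
All four marginals spread mass $m_k$ uniformly over $G_k$, for each $k\ge0$. The $k$th term of $S_1$ has $N_k^2$ entries equal to $m_k/N_k^2$. The $(k+1)$st term of $S_2$ has $2N_{k+1}$ entries equal to $m_{k+1}/N_{k+1}$, and these are the same entries. Finally, $I(S_1)=\sum_km_k\log(1/m_k)=\log4$, while $\iota\equiv\log8$ under $S_2$.

(b) For the product, $\mathbf E\widehat I_n\to0$ by Corollary 1. The same then holds for any rearrangement. Since $J\ge0$, Theorem 1 shows that the rearrangement has $I=0$, so it is the product.

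(c) For each $k\ge0$ take new sets $\mathcal A_k,\mathcal B_k,\mathcal C_k$ of sizes $d_k=2\cdot8^{2^k}$, $2$ and $8$. Let $p$ spread mass $a_k$ uniformly over each of the three, where $a_k$ is proportional to $2^{-k/2}$. The moment condition holds because $\sum_k2^{-k/2}2^{kr}<\infty$ for $r<1/2$.

In the table $p\otimes p$, halve all entries of the blocks $\mathcal A_k\times\mathcal A_k$, $\mathcal B_k\times\mathcal C_k$ and $\mathcal C_k\times\mathcal B_k$. Colour the blocks $\mathcal A_k\times\mathcal B_k$, $\mathcal B_k\times\mathcal A_k$ and $\mathcal C_k\times\mathcal C_k$ like chessboards, and double the black entries. A row or column $v$ of level $k$ loses $p(v)a_k/2$ and gains the same amount, so the marginals are preserved. The altered cells of level $k$ are as follows.

| Type | Operation | Number of cells | Original entry |
|---|---|---|---|
| 1 | halved | $d_k^2$ | $a_k^2/d_k^2$ |
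| 2 | halved | $32$ | $a_k^2/16$ |
| 3 | doubled | $2d_k$ | $a_k^2/(2d_k)$ |
| 4 | doubled | $32$ | $a_k^2/64$ |

Pair type 1 at level $k$ with type 3 at level $k+1$, type 2 at level $k+1$ with type 4 at level $k$, and type 2 at level 0 with type 3 at level 0. We have $d_k^2=2d_{k+1}$, $a_k^2=2a_{k+1}^2$ and $d_0=16$. So paired families have the same number of cells, and the original entry in the halved family is twice that in the doubled family. The alteration therefore only exchanges entries. $\square$

**Remark.** Under $S_2$ we have $A\wedge B\le\log8$, so $\mathbf E\widehat I_n\to\log8$. By (2), the plug-in estimate converges a.s. to three bits under $S_1$ as well, where the true value is two bits.

## 4 Moment Conditions and Rates of Convergence

### 4.1 Main results

Put
$$\theta=1-\frac1\gamma,\qquad \omega=\begin{cases}2r\theta-1&\text{if }r\theta<1,\\[2pt] r-\dfrac1{\gamma-1}&\text{if }r\theta\ge1.\end{cases}$$
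Then $1/2\le\theta<1$ and $\omega<r$. Also, $\omega>0$ exactly when $2r\theta>1$.

**Theorem 3 (Consistency)** *The following are equivalent.*

*(i) $2r\theta\ge1$.*

*(ii) The plug-in estimate is consistent, a.s. and in $L^2$, for every $P\in\mathcal P(r,\gamma)$.*

*(iii) Some sequence of three-profile estimators is consistent in probability for every $P\in\mathcal P(r,\gamma)$.*

*(iv) Members of $\mathcal P(r,\gamma)$ that are rearrangements of each other have the same mutual information.*

In particular, no three-profile estimator is universally consistent. For comparison, define the *trimmed estimate*
$$\widetilde I_n=\sum_{\substack{v:\ p_{V,n}(v)\ge n^{-1/8}\\ w:\ p_{W,n}(w)\ge n^{-1/8}}}p_n(v,w)\log\frac{p_n(v,w)}{p_{V,n}(v)p_{W,n}(w)}.$$
It also ignores the names of the symbols, but it uses the positions of the counts in the table. Restricting to a slowly growing, data-dependent set of cells is a familiar device; compare [4].

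**Theorem 4 (Rates)** *(a) For every $P$, $\widetilde I_n\to I$ a.s.*

*In (b) and (c), fix $M\ge M_0(r,\gamma)$ and take suprema over $\mathcal P(r,\gamma,M)$.*

*(b) For every $r>0$, with the infimum taken over all estimators,*
$$\inf_{I_n}\sup_P\mathbf E|I_n-I|\ \asymp\ \sup_P\mathbf E|\widetilde I_n-I|\ \asymp\ \frac{\log\log n}{\log^rn}.$$

*(c) If $2r\theta>1$, then, with the infimum taken over three-profile estimators,*
$$\inf_{I_n}\sup_P\mathbf E|I_n-I|\ \asymp\ \sup_P\mathbf E|\widehat I_n-I|\ \asymp\ \frac1{\log^\omega n}.$$

Since $\omega<r$, the reduction to entropy is suboptimal however many information moments are bounded. The lower bound in (c) is proved with finitely supported distributions.

### 4.2 Upper bounds

Let $\mathbf E_0$ denote expectation under $p_V\otimes p_W$. For $P\in\mathcal P(r,\gamma,M)$ and $g\ge0$, Hölder's inequality gives
$$\mathbf Eg\le M^{1/\gamma}(\mathbf E_0g^{1/\theta})^\theta.\tag{6}$$

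PROOF OF THEOREM 3, FIRST PART. If (i) holds, then (6) with $g=\sqrt{AB}$ shows that $\mathbf E(A\wedge B)<\infty$, and Corollary 1 gives (ii). Clearly (ii) implies (iii). It implies (iv) because rearrangements have the same $\mathbf E\widehat I_n$. In Section 5.4 we show that (iii) and (iv) both fail when (i) fails. $\square$

PROOF OF THEOREM 4, PART (a) AND THE UPPER BOUNDS. On $\mathcal P(r,\gamma,M)$, Markov's inequality gives $\mathbf P\{|\iota|>y\}\le(M+1)e^{-y}$ and $\mathbf P(\Omega_L)\lesssim L^{-r}$. Taking $y=r\log L$,
$$\varphi(L)\le(1+y)\mathbf P(\Omega_L)+(M+1)e^{-y}\lesssim L^{-r}\log L.\tag{7}$$

*The trimmed estimate.* The Dvoretzky–Kiefer–Wolfowitz inequality [9] bounds by $2e^{-2n\epsilon^2}$ the probability that an empirical distribution function errs anywhere by more than $\epsilon$. So, outside an event of probability at most $6\exp(-n^{1/5}/2)$, all entries of $p_n,p_{V,n},p_{W,n}$ are within $n^{-2/5}$ of their true values.

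Suppose this happens and $n$ is large. The sum defining $\widetilde I_n$ has at most $n^{1/4}$ terms, and it includes every cell with $\max(A,B)\le L/9$. Each term has the form $x\log x-x\log y-x\log z$, with $x\le y\wedge z$ and $y,z\ge n^{-1/8}$. Such a term changes by $O(n^{-2/5}L)$ when $x,y,z$ are replaced by their true values. Hence, if $I<\infty$,
$$|\widetilde I_n-I|\le\varphi(L)+O(n^{-3/20}L),$$
and $\varphi(L)\to0$. If $I=\infty$, then instead
$$\widetilde I_n\ge\mathbf E\{\iota^+1_{\Omega_L^c}\}-\mathbf E\iota^--o(1)\to\infty.$$
The Borel–Cantelli lemma proves (a). Since $|\widetilde I_n|\le L$ always, (7) proves the upper bound in (b).

*The plug-in estimate.* By (2), (4) and (7), it suffices to show that $J(L)\lesssim L^{-\omega}$. By (5) and symmetry, we need only bound $\mathbf E\{(A\wedge L)1_\Omega\}$, where $\Omega=\{B>L/2\}$. We have $\mathbf P(\Omega)\lesssim L^{-r}$, and (6) gives $\mathbf E\{A^{r\theta}1_\Omega\}\lesssim L^{-r\theta}$.

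If $r\theta<1$, use $A\wedge L\le L^{1-r\theta}A^{r\theta}$ to obtain $O(L^{1-2r\theta})$. If $r\theta\ge1$, Hölder's inequality gives
$$\mathbf E\{A1_\Omega\}\lesssim(L^{-r\theta})^{1/(r\theta)}(L^{-r})^{1-1/(r\theta)}=L^{-r+1/(\gamma-1)}.\qquad\square$$

## 5 Lower Bounds

We use Le Cam's method in the following form. Suppose the values of $I$ under one prior exceed those under another by at least $\Delta$, and the two laws of the observed statistic are within total variation distance $d$. Then any estimator based on that statistic has worst-case expected error at least $\Delta(1-d)/4$.

Throughout, $*$ is a distinguished symbol. Each table is completed to a probability distribution by putting the remaining mass, always at least $1/2$, on the cell $(*,*)$. Sets of symbols with different names are disjoint, except for the sets $F_n$ below.

### 5.1 Arbitrary estimators

PROOF OF THE LOWER BOUND IN THEOREM 4(b). Let $\epsilon=L^{-r}$ and $m=\lfloor L^{r/(2\gamma)}\rfloor$, and take sets with $|G|=mn^4$ and $|G'|=m$. Let $P_0$ be the completion of
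$$\epsilon U(G\times G')+m^{-1}U(\{*\}\times G').$$
For a map $f:G\to G'$ with fibres of equal size, obtain $P_f$ by replacing $G\times G'$ with the graph of $f$. The marginals do not change, so
$$I(P_f)-I(P_0)=\epsilon\log m\asymp L^{-r}\log L.$$

We have $A\lesssim L$ on $G$, which has mass $\epsilon$, and $B\le2\log m$ on $G'$, which has mass at most $2/m$. Also $e^\iota\le2$ in row $*$, and $e^\iota\le m^2$ elsewhere, with $\epsilon m^{2(\gamma-1)}\le1$. So all these distributions lie in a fixed class $\mathcal P(r,\gamma,M_0)$.

Choose $f$ uniformly. If no symbol of $G$ is repeated in the sample, the observed values of $f$ are drawn without replacement from an urn of $|G|$ balls. Under $P_0$ they are drawn with replacement. The two laws of the sample are therefore within distance $2n^2/|G|=o(1)$. $\square$

### 5.2 Hiding the dependence between the profiles

Theorem 2 does not by itself rule out three-profile estimators. Under $S_1$ and $S_2$ each profile has the same law, but the *joint* laws of the three differ. We hide this difference by a small random perturbation of the marginals.

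Let $\eta=1/(16\gamma)$ and $\tau_n=n^{-1/4}$. Call a set $F_n$ of symbols *admissible* for $P$ if $2\le|F_n|\le4n^\eta$ and each of its symbols has probability at least $n^{-2\eta}$ under both marginals. Let $D_n$ be a set of $n^4$ symbols not used by $P$. Let $\xi_n,\xi_n'$ be independent and uniform on the simplex of distributions on $F_n$. For a set $\mathcal N$ of sample sizes, with independent choices for different $n$, define
$$\bar P=\lambda P+\sum_{n\in\mathcal N}\tau_n\{\xi_n\otimes U(D_n)+U(D_n)\otimes\xi_n'\},\qquad\lambda=1-2\sum_{n\in\mathcal N}\tau_n.\tag{8}$$

**Lemma 2** *Suppose that $P\in\mathcal P(r,\gamma,M)$, that the sets $F_n$ are admissible, and that $\sigma=\sum_{n\in\mathcal N}n^{-1/8}\le1/4$. Then, for all values of the $\xi_n$ and $\xi_n'$, we have $|I(\bar P)-I(P)|\lesssim\sigma$ and $\bar P\in\mathcal P(r,\gamma,M')$, where $M'$ depends only on $r,\gamma,M$.*

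Call two samples of pairs *$F_n$-matched* if they have the same joint profile, the same profile of row counts outside $F_n$, and the same profile of column counts outside $F_n$. Let $h$ be the sum of the absolute differences between their row counts in $F_n$ and between their column counts in $F_n$.

**Lemma 3** *Let $x^1,x^2$ be random samples containing no symbol of $D_n$. Let each of $T,T'$ be Binomial$(n,\tau_n)$ or Poisson$(n\tau_n)$. Suppose that $(x^1,x^2,T,T')$ is independent of $(\xi_n,\xi_n')$, and that*
$$\mathbf E\{h\mid T,T'\}\le4\sqrt{n|F_n|}.\tag{9}$$
*Append to each sample $T$ points drawn from $\xi_n\otimes U(D_n)$ and $T'$ points drawn from $U(D_n)\otimes\xi_n'$. Then the laws of the two resulting triples of profiles are within total variation distance*
$$\mathbf P\{x^1,x^2\text{ are not }F_n\text{-matched}\}+O(n^{-1/5}).$$

By the Cauchy–Schwarz inequality, (9) holds under any coupling if, given $T,T'$, corresponding counts have equal means and variances at most $np_V(v)$ or $np_W(w)$.

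The next lemma is a special case of the second-moment calculation of Bai and Hsing [2] for broken samples; see also [8].

**Lemma 4** *Let $X_v$ be Poisson$(\rho\mu)$ and $Z_v$ be Poisson$(\mu)$, $1\le v\le N$, all independent, with $\rho\le1/2$. Consider the multiset $\{X_v+Z_v\}$. The expected total variation distance between its conditional law given $(X_v)$ and its unconditional law is at most $\sqrt\rho$.*

Before perturbation, the tables below are symmetric, and their marginals are uniform on each group of symbols. Four elementary facts will be used.

**(F1)** A group $G$ of marginal mass $\alpha$ contributes $\alpha\log^r(|G|/\alpha)\lesssim\alpha\log^r|G|+\sqrt\alpha$ to $\mathbf EA^r$.

**(F2)** Suppose mass $\mu$ is spread uniformly over a block $G\times G'$, where $G,G'$ have marginal masses $\alpha,\alpha'$. The block contributes $\{\mu/(\alpha\alpha')^\theta\}^\gamma$ to $\mathbf Ee^{(\gamma-1)\iota}$.

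**(F3)** Since $\iota\le A\wedge B$, the rows and columns of $\{*\}\cup G_0$ contribute $O(1)$ to $\mathbf Ee^{(\gamma-1)\iota}$, provided the mass of $G_0$ is bounded below.

**(F4)** Let $P_u=\beta S_u+R$ for $u=1,2$, where $S_1,S_2$ have the same marginals and $R$ vanishes on their supports. On the support of $S_u$, the values of $\iota$ for $P_u$ and for $S_u$ differ by $f(v)+f(w)$, with $f$ independent of $u$. If $f$ is integrable under the marginals of $S_u$, then $I(P_2)-I(P_1)=\beta\{I(S_2)-I(S_1)\}$.

### 5.3 The rate of three-profile estimators

PROOF OF THE LOWER BOUND IN THEOREM 4(c). Let $b=1$ if $r\theta<1$, and $b=1/(\gamma-1)$ otherwise. Let $t=2^K$ be the largest power of 2 not exceeding $\eta L^b$, and put $\epsilon=(tL)^{-r\theta}$. In both cases
$$t\le\eta L,\qquad\epsilon\lesssim L^{-r},\qquad t\epsilon\asymp L^{-\omega}.$$

Take a set $G_\infty$ of $4n^4$ symbols, and truncate the tables of Theorem 2(a):
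$$S_1'=\sum_{k<K}m_kU(G_k\times G_k)+m_K[G_K\times G_\infty],\qquad S_2'=\sum_{k=1}^Km_k[\Gamma(G_k)]+m_K[\Gamma(G_\infty)].$$
These distributions have the same marginals, which give mass $m_k$ to $G_k$ for $k\le K$ and mass $m_K$ to $G_\infty$. As before, $I(S_1')\le\log4$ and $I(S_2')=\log8$.

Put $\delta=(2r\theta-1)/4>0$ and
$$\alpha_0=1,\qquad\alpha_k=2^{-kr-\delta(K-k)}\quad(1\le k\le K),\qquad\alpha_\infty=L^{-r}.$$
For a small constant $c=c(r,\gamma)$, let $P_u$ be the completion of
$$c\Big(t\epsilon S_u'+\sum_{k\in\{0,\dots,K,\infty\}}\alpha_k[G_k\times\{*\}]\Big).$$
By (F4), $I(P_2)-I(P_1)\ge ct\epsilon\log2\gtrsim L^{-\omega}$.

Next we check the moment conditions. Since $\epsilon\le t^{-2r\theta}$, for $0\le k\le K$ we have
$$t\epsilon m_k\le2^{-2r\theta k-4\delta(K-k)}\le2^{-2\delta(K-k)}\alpha_k^{2\theta}\le\alpha_k.\tag{10}$$
Hence every group $G_k$, including $G_\infty$, has marginal mass $\asymp\alpha_k$, and (F1) gives $\mathbf EA^r=\mathbf EB^r\lesssim1$. By (10) and (F2), the diagonal blocks contribute a convergent geometric series to $\mathbf Ee^{(\gamma-1)\iota}$. The block $G_K\times G_\infty$ and its transpose contribute $O(1)$, because $t\epsilon m_K=\epsilon/2$ and $(\alpha_K\alpha_\infty)^\theta=\epsilon$. All other cells are covered by (F3).

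The set $F_n=\{*\}\cup G_0\cup\dots\cup G_K$ has size at most $2N_K\le4n^\eta$. Its symbols have probability $\gtrsim t^{-r-\delta}n^{-\eta}$, so it is admissible for large $n$. Perturb $P_1,P_2$ as in (8), with $\mathcal N=\{n\}$. By Lemma 2 this gives two priors on a fixed class $\mathcal P(r,\gamma,M_0)$ whose values of $I$ are separated by $\gtrsim L^{-\omega}$.

A sample of size $n$ from $\bar P_u$ consists of $T+T'$ points from the perturbation and a sample $x^u$ of size $n-T-T'$ from $P_u$. Couple $x^1$ and $x^2$ point by point, as follows.

- Points that do not come from $S_u'$ are identical.
- Points in the diagonal blocks of $S_1'$ are moved by the entry-preserving bijection of Theorem 2(a).
- A point in $G_K\times G_\infty$ is moved to the cell of $\Gamma(G_\infty)^T$ in the same column. Transposed points are treated in the same way.

The two samples are $F_n$-matched unless a symbol of $G_\infty$ is repeated, which has probability $O(n^{-2})$. Condition (9) holds because $P_1$ and $P_2$ have the same marginals. By Lemma 3, the two laws of the triple of profiles are within distance $o(1)$, and Le Cam's bound completes the proof. $\square$

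### 5.4 Inconsistency

PROOF OF THEOREM 3, SECOND PART. Assume $2r\theta<1$, and choose $a>r$ and $b$ with $2\theta a<b<1$. Then also $a<b$. Take new sets $G_k'$ of sizes $\lceil\exp(2^{k+2}/\eta)\rceil$. For a small constant $c$, let $P_u$ be the completion of
$$c\Big(S_u+\sum_{k\ge0}2^{-bk}[G_k\times G_k']+\sum_{k\ge0}2^{-ak}\big([G_k\times\{*\}]+[G_k'\times\{*\}]\big)\Big),$$
with $S_1,S_2$ as in Theorem 2(a).

The groups $G_k$ and $G_k'$ have marginal mass $\asymp2^{-ak}$, so (F1)–(F3) show that $P_u\in\mathcal P(r,\gamma)$. The two tables are rearrangements of each other. In (F4) we have $|f|\lesssim k+1$ on $G_k$, and hence $I(P_2)-I(P_1)=c\log2$. Thus (iv) fails.

To disprove (iii), let $\ell=\ell(n)$ be the least integer with $2^\ell>\eta L$. The set $F_n=\{*\}\cup\bigcup_{k<\ell}G_k$ is admissible for large $n$, and $|G_k'|\ge n^4$ for $k\ge\ell$. Perturb $P_u$ as in (8), with $\mathcal N=\{n_1,n_2,\dots\}$ and $n_{j+1}=n_j^8$. If $n_1$ is large, Lemma 2 shows that always $\bar P_u\in\mathcal P(r,\gamma)$ and $|I(\bar P_u)-I(P_u)|<c/4$. The values of $I$ under the two priors are therefore separated by a fixed gap.

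An estimator that is consistent in probability remains so when the sample size is Poisson$(n_j)$ and $j\to\infty$. By bounded convergence, it would distinguish the two priors with error probability tending to zero. So it suffices to show that the two laws of the triple of profiles are within distance $o(1)$ when the sample size is Poisson$(n)$ and $n=n_j$.

The components of (8) now contribute independent Poisson samples. Those indexed by $n_i$ with $i>j$ are all empty with probability $1-o(1)$. Let $x^u$ consist of the points from $\lambda P_u$ together with those indexed by $n_i$ with $i<j$, and take the latter identical for $u=1,2$. The identical points cancel in $h$, so (9) holds. By Lemma 3, it remains to couple the points from $\lambda P_1$ and $\lambda P_2$ so that $x^1,x^2$ are $F_n$-matched with probability $1-o(1)$. Put $\nu=n\lambda c$.

*Step 1.* Couple the points from $S_1$ and $S_2$ by the entry-preserving bijection. They then have the same joint profile. Let $X_v^u$ be the number of these points in row $v$. For fixed $u$, the counts $X_v^u$, $v\in G_k$, are independent Poisson$(\nu m_k/N_k)$.

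*Step 2.* For $k\ge\ell$ and $v\in G_k$, let $Z_v^u$ be the number of points in $\{v\}\times G_k'$. These counts are independent Poisson$(\nu2^{-bk}/N_k)$. The unconditional law of the multiset $\{X_v^u+Z_v^u:v\in G_k\}$ does not depend on $u$. Apply Lemma 4 with $\rho_k=2^{-1-(1-b)k}$. Conditionally on Step 1, we can couple $Z^1$ and $Z^2$ so that the two multisets agree for every $k\ge\ell$. The total failure probability is at most $2\sum_{k\ge\ell}\sqrt{\rho_k}=o(1)$.

*Step 3.* For $k\ge\ell$, the counts in the cells $(v,*)$, $v\in G_k$, are i.i.d. Draw them for $x^1$. For $x^2$, permute them by a permutation of $G_k$ that carries $X^1+Z^1$ to $X^2+Z^2$, using the identity if Step 2 failed. If Step 2 succeeded, the complete row counts on $G_k$ now form the same multiset in both samples.

*Step 4.* If Step 2 succeeded, $x^2$ has $\Delta$ more points than $x^1$ in $\bigcup_{k\ge\ell}G_k\times G_k'$, where
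$$\Delta=\sum_{k\ge\ell}\sum_{v\in G_k}(X_v^1-X_v^2),\qquad\mathbf E|\Delta|\le2\sqrt{\nu2^{-\ell}}.$$
The number of points in $\{*\}\times G_\ell'$ is Poisson$(\nu2^{-a\ell})$. A unit shift moves the Poisson$(\mu)$ law, in total variation, by its largest atom, which is at most $\mu^{-1/2}$. So, conditionally on Step 1, we can couple these two numbers to make $x^1$ have $\Delta$ more points there. The failure probability is at most $2\cdot2^{-(1-a)\ell/2}=o(1)$.

Carry out Steps 2–4 for the transposed blocks too, using fresh randomness at each step. Choose the coordinates in $G_k'$ of the points in Steps 2 and 4 uniformly, and give all remaining cells identical counts in the two samples. Each sample then has the correct law.

With probability $1-O(n^{-2})$, no symbol of $\bigcup_{k\ge\ell}G_k'$ is repeated within either sample. Points with such a coordinate then contribute only singletons to the joint profile and to the profile of that coordinate. Step 4 makes the numbers of these singletons equal in the two samples. All other contributions to the joint profile, and to the row and column profiles outside $F_n$, agree by construction. Hence the samples are $F_n$-matched with probability $1-o(1)$. $\square$

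**Remark.** For $1<\gamma<2$, Theorems 3 and 4 hold with the threshold and the rates of the case $\gamma=2$. The classes are larger, so the lower bounds persist. For the upper bounds, use Corollary 1, the bound $J(L)\le L\,\mathbf P\{A+B>L\}\lesssim L^{1-r}$, and $y=r(\log L)/(\gamma-1)$ in the argument for (7). We have not determined the worst-case error of three-profile estimators at the boundary $2r\theta=1$.

## Appendix

PROOF OF LEMMA 2. We have $\lambda\ge1/2$. So on the support of $P$, each of $A$, $B$ and $\iota$ increases by at most $\log2$ in passing from $P$ to $\bar P$. On $F_n\times D_n$ and its transpose, $A,B\le5\log n$ and $e^\iota\le2n^{2\eta}$. These cells contribute
$$\lesssim\tau_n\big(\log^rn+n^{2\eta(\gamma-1)}\big)\lesssim n^{-1/8}$$
to the three moments. This proves that $\bar P\in\mathcal P(r,\gamma,M')$.

Let $\Theta$ indicate the component of (8) from which $(V,W)$ is drawn, counting the two terms in braces separately. Then $H(\Theta)\lesssim\sigma$. The two chain-rule expansions of $I(V;W,\Theta)$ give
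$$|I(V;W)-I(V;W\mid\Theta)|\le H(\Theta).$$
Every component other than $P$ is a product measure, so $I(V;W\mid\Theta)=\lambda I(P)$. Finally, $1-\lambda\le2\sigma$, and $I(P)\le\log M$ by Jensen's inequality. $\square$

PROOF OF LEMMA 3. Condition on $x^1,x^2,T,T'$, suppose that the samples are matched, and put $s=|F_n|$. Let $d$ be the vector of row counts of $x^1$ on $F_n$ minus that of $x^2$. Its coordinates sum to zero, because the samples have the same size and the same number of points in rows outside $F_n$.

After averaging over $\xi_n$, the vector $Z$ of row counts of the first $T$ appended points is uniform on the nonnegative integer vectors with sum $T$. Therefore
$$\mathbf P\{Z_v=z\}\le\mathbf P\{Z_v=0\}=\frac{s-1}{T+s-1}\le\frac s{T+1}.$$
The laws of $Z$ and $Z+d$ are uniform on sets of equal size. Their distance is the probability that $Z+d$ has a negative coordinate, which is at most $s\|d\|_1/(T+1)$. Outside an event of this probability, we can couple the appended points so that the final row counts on $F_n$ agree. The same argument applies to the columns.

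Use the same symbols of $D_n$ in both samples. If none is repeated within a coordinate and both couplings succeed, the three profiles agree. The conditional failure probability is thus at most
$$sh\Big(\frac1{T+1}+\frac1{T'+1}\Big)+\frac{T^2+T'^2}{n^4}.$$
Now take expectations, using (9), the bound $\mathbf E\{1/(T+1)\}\le1/(n\tau_n)$, and $s\le4n^{1/32}$. The result is at most $8s^{3/2}n^{-1/4}+O(n^{-2})=O(n^{-1/5})$. $\square$

PROOF OF LEMMA 4. Put $Y_v=X_v+Z_v$ and $q=\rho/(1+\rho)$. Let $\Lambda(x,y)$ be the density of $(X_1,Y_1)$ with respect to the product of its marginals, and let $\mathcal K$ be the integral operator with this kernel. Given $Y_1=y$, the variable $X_1$ is Binomial$(y,q)$. Hence
$$\operatorname{tr}\mathcal K\mathcal K^*=\sum_{z\ge0}\mathbf P\{Z_1=z\}\sum_{x\ge0}\binom{x+z}xq^x(1-q)^z=\frac1{1-q}=1+\rho.$$
The operator $\mathcal K\mathcal K^*$ is nonnegative and has 1 as an eigenvalue. Its other eigenvalues therefore sum to $\rho$, and $\operatorname{tr}(\mathcal K\mathcal K^*)^j\le1+\rho^j$.

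List the multiset in uniformly random order. Its joint density with $(X_v)$, relative to independence, is
$$\frac1{N!}\sum_\pi\prod_v\Lambda(x_v,y_{\pi(v)}).$$
Expand the square and integrate along the cycles of the relative permutation. With $\pi$ now a uniform random permutation, the second moment of this density is
$$\mathbf E\prod_{\text{cycles }O\text{ of }\pi}\operatorname{tr}(\mathcal K\mathcal K^*)^{|O|}\le\mathbf E\prod_O(1+\rho^{|O|})=\sum_{S\subset\{1,\dots,N\}}\mathbf P\{\pi S=S\}\rho^{|S|}=\sum_{j=0}^N\rho^j.$$
The $\chi^2$-divergence from independence is thus at most $\rho/(1-\rho)\le2\rho$. The total variation distance is at most half its square root. $\square$
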